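# Sharp orders for the maximum asymptotic bias of residual-based regression estimates over small neighborhoods defined by special capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression without intercept over the neighborhoods $\{H: H(B)\le v(H_0(B))\text{ for all }B\}$, where $v$ is any concave distortion with small total variation radius. For smooth symmetric unimodal errors and spherical regressors with finite variance and a mild tail condition, the maximum asymptotic bias of an S-estimate is determined up to constant factors when its loss is Lipschitz and when it is discontinuous. These are the best and the worst orders that an S-estimate with a fixed loss can have, so the LMS-estimate always has the worst. For the normal model and every radius at most $1/10$, the minimax bias among residual admissible estimates is determined up to absolute constants. Over the $(c,\gamma)$-neighborhoods of Ando and Kimura it has order $\sqrt\gamma+\delta\sqrt{\log(1/\delta)}$, where $\delta=c+\gamma-1$.

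*AMS subject classifications:* Primary 62F35, Secondary 62G35, 62J05.
*Key words:* S-estimate, LMS-estimate, residual admissible estimate, minimax bias, special capacity.

## 1. Introduction.

Many robust regression estimates choose the fit whose absolute residuals are smallest in some monotone sense. Examples are the least median of squares (LMS-) estimate (Rousseeuw, 1984) and S-estimates (Rousseeuw and Yohai, 1984).

Their maximum asymptotic bias is well understood under ε-contamination. Martin, Yohai and Zamar (1989) computed it for S-estimates and proved that a jump function gives the minimax M-estimate with general scale. Yohai and Zamar (1993) extended this optimality to all residual admissible estimates. At the normal model the minimax value has order $\sqrt\varepsilon$. Other designs and estimates were treated by Berrendero and Zamar (2001) and Berrendero, Mendes and Tyler (2007).

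Ando and Kimura (2002) considered S-estimates over the $(c,\gamma)$-neighborhoods, and Ando and Kimura (2015) considered a larger class of estimates. These neighborhoods are generated by the special capacities (Bednarski, 1981) with $v(q)=\min(cq+\gamma,1)$. The upper bound of the 2002 paper is never of smaller order than the square root of the total variation radius.

We determine how far this order can be improved, first by the choice of an S-estimate and then by any residual admissible estimate. The results cover every special capacity of small radius, and the constants depend neither on the capacity nor on the dimension. The main construction gives, in the normal model, one distribution under which a wrong fit has stochastically smaller absolute residuals than all fits in a ball around the true parameter. The radius of this ball is optimal up to an absolute constant. We do not determine sharp constants.

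Section 2 contains the definitions. Section 3 gives the best and worst orders for S-estimates. Section 4 gives the minimax order for the normal model, with a table of examples. The proofs are in Section 5.

## 2. Preliminaries.

Let $H_0$ be the distribution of $(y,\boldsymbol x)\in R^{p+1}$ when $y=\boldsymbol\theta_0'\boldsymbol x+u$, where $u\sim F_0$ and $\boldsymbol x\sim G_0$ are independent. We take $\boldsymbol\theta_0=\mathbf 0$, as usual for equivariant estimates. Put $z=x_1$ and $\bar G(u)=P(|z|>u)$. We use the following conditions.

**A1.** $\rho$ is even and nondecreasing on $[0,\infty)$, with $\rho(0)=\rho(0+)=0$ and $\rho(\infty)=1$.

**A2.** $F_0$ has an even density $f_0$ whose derivative is continuous, bounded, and negative on $(0,\infty)$.

**A3.** $G_0$ is spherical, $z$ has no atoms, and $Ez^2=1$. For some $K_0>1$, $\bar G(K_0u)\le\bar G(u)/2$ for all $u\ge1$.

A3 holds for normal regressors and for standardized multivariate $t$ regressors with more than two degrees of freedom. For $0<b<1$ let
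$$S(\boldsymbol\theta,H)=\inf\{\sigma>0:E_H\,\rho((y-\boldsymbol\theta'\boldsymbol x)/\sigma)\le b\}.$$
An S-estimate $\boldsymbol T(H)$ is any limit of a minimizing sequence of $S(\cdot,H)$. A jump function and $b=1/2$ give the LMS-estimate.

Let $v:[0,1]\to[0,1]$ be continuous and concave with $v(1)=1$. Define
$$\mathcal P_v=\{H:H(B)\le v(H_0(B))\text{ for all Borel }B\},\qquad B_{\boldsymbol T}(v)=\sup_{H\in\mathcal P_v}\|\boldsymbol T(H)\|.$$
An equivalent constraint is $H(B)\ge\underline v(H_0(B))$, where $\underline v(q)=1-v(1-q)$. The ratio $v(q)/q$ is nonincreasing and $\underline v(q)/q$ is nondecreasing. The *radius* is $\varepsilon=\max_q\{v(q)-q\}$, which we assume positive.

The mass that can be added to, or deleted from, a small set is measured by
$$\omega_+(q)=\max_{s\le q}\{v(s)-s\},\qquad \omega_-(q)=\max_{s\le q}\{s-\underline v(s)\},\qquad\omega=\omega_++\omega_-.$$
These functions are continuous, concave and nondecreasing. They satisfy $\varepsilon q\le\omega_\pm(q)\le\varepsilon$ and $\omega_-(q)\le q$. We extend them as constants beyond $1$. Concavity gives
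$$(1-q)\,\omega_+(q)\le v(q)-q,\qquad(1-q)\,\omega_-(q)\le q-\underline v(q).\tag{2.1}$$
We write $|Q|$ for the total mass of a measure $Q$.

**Lemma 2.1**

(i) *If $H\in\mathcal P_v$ and $|g|\le1$, then $|E_Hg-E_{H_0}g|\le\int_0^1\omega(H_0(|g|>a))\,da$.*

(ii) *For either sign, if a measure $Q$ satisfies $Q(B)\le\omega_\pm(H_0(B))$ for all $B$, then $(1\mp|Q|)H_0\pm Q\in\mathcal P_v$.*

(iii) *There are finite measures $\Lambda_\pm$ on $[0,1]$ such that $\omega_\pm(q)=\int\min(1,q/s)\,\Lambda_\pm(ds)$, the integrand being $1$ at $s=0$.*

Part (iii) is the standard mixture representation of a concave distortion; compare Kusuoka (2001).

Below, $C$ and $\kappa$ denote positive constants that may change from line to line, and $a\asymp a'$ means $\kappa a'\le a\le Ca'$.

## 3. The best and worst orders of the maximum asymptotic bias.

For a nonzero, nonnegative, continuous, concave and nondecreasing function $\psi$ on $[0,1]$, let
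$$N_\psi(r)=\int_0^1\psi(\bar G(a/r))\,da=r\int_0^{1/r}\psi(\bar G(u))\,du.$$
Since $N_\psi(r)/r$ is continuous and nonincreasing, the equation $N_\psi(r)=r^2$ has a unique positive root $\beta(\psi)$, and
$$N_\psi(r)\ge r\beta(\psi)\ \text{ if }r\le\beta(\psi),\qquad N_\psi(r)\le r\beta(\psi)\ \text{ if }r\ge\beta(\psi).\tag{3.1}$$
From $q\psi(1)\le\psi(q)\le\psi(1)$ we also get
$$\kappa\min\{\psi(1),1\}\le\beta(\psi)\le\sqrt{\psi(1)}.\tag{3.2}$$

Let $\underline\beta=\beta(\omega)$ and $\overline\beta$ be the positive solutions of
$$\underline\beta=\int_0^{1/\underline\beta}\omega(\bar G(u))\,du,\qquad\overline\beta^{\,2}=\omega(\overline\beta).$$
Jensen's inequality gives $N_\omega(r)\le\omega(r)$, so $\underline\beta\le\overline\beta\le\sqrt{2\varepsilon}$.

**Theorem 3.1** *Assume A1, A2 and A3, and fix $\varepsilon_1<\min(b,1-b)$. For every $v$ of radius at most $\varepsilon_1$, the S-estimate satisfies*
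$$\kappa\,\underline\beta\le B_{\boldsymbol T}(v)\le C\,\overline\beta.$$
*If $\rho$ is Lipschitz, then $B_{\boldsymbol T}(v)\asymp\underline\beta$. If $\rho$ is discontinuous, then $B_{\boldsymbol T}(v)\asymp\overline\beta$. The constants depend only on $\rho$, $b$, $\varepsilon_1$, $F_0$ and the distribution of $z$.*

A natural shrinking family is
$$v(q)=\min\{1,\ q+\varepsilon w(q)\},\tag{3.3}$$
where $w\ge0$ is continuous, concave and symmetric about $1/2$, with $w(1/2)=1$. Here $\omega(q)\asymp\varepsilon w(\min(q,1/2))$. Substitution in the two equations gives the following.

**Corollary 3.1** *Assume A1, A2 and A3, and let $\varepsilon\to0$ in (3.3). If $\int_0^\infty w(\bar G(u))\,du<\infty$, every S-estimate with Lipschitz $\rho$ has maximum bias of order $\varepsilon$. If the integral diverges, $B_{\boldsymbol T}(v)/\varepsilon\to\infty$ for every fixed S-estimate.*

**Remark 3.1** Let $w(q)\asymp q^a$ near $0$, with $0<a<1$, and let the regressors be $t$ distributed with $\nu>2$ degrees of freedom. A Lipschitz loss gives the order $\varepsilon$, $\varepsilon\log(1/\varepsilon)$ or $\varepsilon^{1/(2-a\nu)}$ according as $a\nu>1$, $a\nu=1$ or $a\nu<1$. The LMS-estimate has order $\varepsilon^{1/(2-a)}$. The upper bounds balance a quadratic drift against a perturbation, as in the rate arguments of Kim and Pollard (1990). Indeed, $a=1/2$ and $\varepsilon=n^{-1/2}$ give their exponent $n^{-1/3}$.

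## 4. The normal distribution model.

Let $H_0=N(\mathbf 0,\boldsymbol I_{p+1})$. We call $\boldsymbol T$ *residual admissible* if, at distributions $H$ with continuous residual distributions, $\boldsymbol T(H)\ne\boldsymbol t$ whenever some $\boldsymbol\theta$ satisfies
$$H(|y-\boldsymbol\theta'\boldsymbol x|\le u)>H(|y-\boldsymbol t'\boldsymbol x|\le u)\quad\text{for all }u>0.\tag{4.1}$$
This is the requirement of Yohai and Zamar (1993) without their passage to limits, so our class contains theirs. Let $B^*(v)$ be the infimum of $B_{\boldsymbol T}(v)$ over the residual admissible estimates defined on $\mathcal P_v$.

An estimate may now be tuned to $v$, and may use only the residuals in a tail of probability $e^{-j}$. For $j=1,2,\dots$ put
$$\omega_j(q)=e^j\omega(e^{-j}q),\qquad D_j=\log\frac{v(e^{-j})}{\underline v(e^{-j})}\in(0,\infty].$$
The sequence $D_j$ is nondecreasing. Define
$$\beta_j=\begin{cases}\beta(\omega_j)&\text{if }D_j\le1,\\ \sqrt{D_j}&\text{if }D_j>1,\end{cases}\qquad\qquad\beta^*=\inf_{j\ge1}\frac{\beta_j}{\sqrt j}.$$

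**Theorem 4.1** *Assume that $H_0=N(\mathbf 0,\boldsymbol I_{p+1})$ and that $v$ has radius at most $1/10$. Then*
$$B^*(v)\asymp\beta^*$$
*with absolute constants. More precisely:*

(i) *If $\beta^*>0$, there are an absolutely continuous $H\in\mathcal P_v$ and a vector $\boldsymbol\theta$ such that (4.1) holds for all $\|\boldsymbol t\|\le\kappa\beta^*$.*

(ii) *For each $j$, some M-estimate with a bounded monotone loss and a fixed scale has maximum bias at most $C\beta_j/\sqrt j$.*

The estimates in (ii) use the error scale. For many neighborhoods, a single S-estimate attains the minimax order without knowledge of the scale or of $v$.

**Corollary 4.1** *Under the assumptions of Theorem 4.1 the following hold.*

(i) *Suppose that $D_j\ge\kappa_0\varepsilon j$ for all $j$, with $\kappa_0>0$. Then every S-estimate with $b=1/2$ and a Lipschitz $\rho$ satisfying A1 has $B_{\boldsymbol T}(v)\asymp B^*(v)\asymp\underline\beta$. The constants depend only on $\rho$ and $\kappa_0$. All $(c,\gamma)$-neighborhoods satisfy the condition with $\kappa_0=1$.*

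(ii) *$B^*(v)=0$ if and only if $\inf_jD_j/j=0$.*

Table 1 gives examples. In its first row $\delta=c+\gamma-1$. The other rows concern (3.3) and list the order of $w$ near $0$.

**Table 1:** Orders of the maximum bias at the normal model as the radius tends to $0$

| Neighborhood | Discontinuous $\rho$ (LMS) | Lipschitz $\rho$ | $B^*(v)$ |
|---|---|---|---|
| $(c,\gamma)$ | $\sqrt{\gamma+\delta}$ | $\sqrt\gamma+\delta\sqrt{\log(1/\delta)}$ | $\sqrt\gamma+\delta\sqrt{\log(1/\delta)}$ |
| $\log^{-a}(1/q)$, $0<a<\frac12$ | $\varepsilon^{1/2}\log^{-a/2}(1/\varepsilon)$ | $\varepsilon^{1/(2-2a)}$ | $\varepsilon^{1/(2-2a)}$ |
| $q^a$, $0<a<1$ | $\varepsilon^{1/(2-a)}$ | $\varepsilon$ | $\varepsilon$ |
| $q\log^a(1/q)$, $0<a<\frac12$ | $\varepsilon\log^a(1/\varepsilon)$ | $\varepsilon$ | $\varepsilon^{1/(2a)}$ |
| $q$ | $\varepsilon$ | $\varepsilon$ | $0$ |

**Remark 4.1** The last two rows show that the condition in Corollary 4.1(i) cannot be dropped. The last row reflects the known fact that normal tails identify the parameter under a density ratio bounded above and below; compare Ma et al. (2024).

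**Remark 4.2** The first row conflicts with the lower bound in Theorem 3.1 of Ando and Kimura (2002). We use their notation. Their upper bound $\overline B_{\boldsymbol T}$ equates the smallest expected loss at $\boldsymbol\theta$ with the largest at $\mathbf 0$. The latter exceeds its model value by at least $\kappa\varepsilon$, so (5.1) below gives $\overline B_{\boldsymbol T}\ge\kappa\sqrt{\gamma+\delta}$.

Mixtures of their two extremal deletions realize every function between $g_{\hat\xi}$ and $g_{\xi^*}$. In particular they realize
$$g_\xi(s,r)=(1-\eta)\max\{g_{\xi^*}(s,0),\,g_{\hat\xi}(s,r)\}+\eta\,g_{\hat\xi}(s,r),$$
which satisfies their A4. Letting $\eta\downarrow0$ gives $\underline B_{\boldsymbol T}\ge\overline B_{\boldsymbol T}$ when $\gamma>0$. Their lower bound therefore fails for strictly increasing Lipschitz $\rho$ when $0<\gamma\ll\delta\ll1$. Its proof lets the deleted measure vary with the fit being evaluated. We do not use that bound.

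## 5. Proofs.

**Proof of Lemma 2.1** For (i), write
$$E_Hg-E_{H_0}g=\int_0^1\{(H-H_0)(g>a)-(H-H_0)(g<-a)\}\,da.$$
For (ii), let $q=H_0(B)$. Then $Q(B)-|Q|q\le(1-q)Q(B)$, and (2.1) applies. In the minus case $Q\le H_0$, so the resulting measure is nonnegative. For (iii), give $\Lambda_\pm$ the mass $\omega_\pm(0)$ at $0$, the mass $\omega_\pm'(1-)$ at $1$, and the part $-s\,d\omega'_\pm(s)$ on $(0,1)$. □

**Proof of Theorem 3.1** Let
$$g(\sigma,r)=E_{H_0}\,\rho((y-rz)/\sigma)=\int_0^\infty H_0(|y-rz|>\sigma a)\,d\rho(a).$$
Choose $\sigma_1<\sigma_2$ and $R$ such that
$$g(\sigma_1,0)>b+\varepsilon_1,\qquad g(\sigma_2,0)<b-\varepsilon_1,\qquad g(2\sigma_2,R)>b+\varepsilon_1.$$
The derivative of $P(|y-d|>u)$ in $d>0$ is $f_0(u-d)-f_0(u+d)$. By A2 it is positive and at most $Cd$. It is at least $\kappa d$ when $d$ is bounded and $u$ lies in a compact subset of $(0,\infty)$. Hence $g$ increases in $r$, and
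$$g(\sigma,r)-g(\sigma,0)\asymp r^2\qquad(\sigma_1\le\sigma\le\sigma_2,\ 0\le r\le R).\tag{5.1}$$

*Upper bounds.* Let $H\in\mathcal P_v$. Expected losses under $H$ and $H_0$ differ by at most $\varepsilon_1$. Therefore $\sigma=\inf_{\boldsymbol\theta}S(\boldsymbol\theta,H)$ lies in $[\sigma_1,\sigma_2]$, and $r=\|\boldsymbol T(H)\|\le R$. For a minimizing sequence $\boldsymbol\theta_n\to\boldsymbol T(H)$ and large $n$,
$$E_H\,\rho\Big(\frac{y-\boldsymbol\theta_n'\boldsymbol x}{S(\boldsymbol\theta_n,H)+1/n}\Big)\le b<E_H\,\rho\Big(\frac y{\sigma-1/n}\Big).$$
The difference of the integrands converges $H_0$-almost surely to
$$\Delta=\rho((y-\boldsymbol T(H)'\boldsymbol x)/\sigma)-\rho(y/\sigma).$$
Lemma 2.1(i), the continuity of $\omega$ and (5.1) give
$$\kappa r^2\le\int_0^1\omega(H_0(|\Delta|>a))\,da.$$
Since $E_{H_0}|\Delta|\le2f_0(0)r$, Jensen's inequality bounds the right side by $C\omega(r)$. Thus $r\le C\overline\beta$. If $\rho$ is Lipschitz, then $|\Delta|\le C|\boldsymbol T(H)'\boldsymbol x|$ and the right side is at most $CN_\omega(r)$. Thus $r\le C\underline\beta$ by (3.1).

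*Reduction of the lower bounds.* Let $\beta$ be $\underline\beta$ or $\overline\beta$. Let $\boldsymbol\theta=(r,0,\dots,0)'$, where $r$ is a sufficiently small constant multiple of $\beta$. For one fixed sign and each $\sigma\in[\sigma_1,\sigma_2]$, we shall find $Q_\sigma$ as in Lemma 2.1(ii) such that
$$\pm\int\Big\{\rho\Big(\frac{y-\boldsymbol t'\boldsymbol x}\sigma\Big)-\rho\Big(\frac{y-rz}\sigma\Big)\Big\}dQ_\sigma\ge\kappa r\beta\qquad(\|\boldsymbol t\|\le\tau r).\tag{5.2}$$
Here $\kappa,\tau>0$ do not depend on $r/\beta$. The measures will be continuous in $\sigma$ in total variation, and $y$ will have a conditional density given $\boldsymbol x$.

Let $H_\sigma\in\mathcal P_v$ be the resulting distribution. By (5.1), its expected loss at scale $\sigma$ is larger at each such $\boldsymbol t$ than at $\boldsymbol\theta$, by at least $\kappa r\beta-Cr^2>0$. The intermediate value theorem gives $\sigma$ with $E_{H_\sigma}\rho((y-rz)/\sigma)=b$. By continuity and compactness,
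$$\inf_{\|\boldsymbol t\|\le\tau r}S(\boldsymbol t,H_\sigma)>\sigma\ge S(\boldsymbol\theta,H_\sigma).$$
Hence $B_{\boldsymbol T}(v)\ge\tau r$.

*Construction for any $\rho$, with $\beta=\underline\beta$.* By (3.1), one sign satisfies $N_{\omega_\pm}(r)\ge r\beta/2$. Take a smooth $k$ with compact support in $(0,\infty)$ such that $0\le k\le f_0$ and $\int_0^\infty k(\sigma a)\,d\rho(a)>0$ on $[\sigma_1,\sigma_2]$. Put
$$R_\sigma(d)=\int\rho((\eta-d)/\sigma)\,k(\eta)\,d\eta.$$
Then $R_\sigma'(d)=-\int_0^\infty\{k(d+\sigma a)-k(d-\sigma a)\}\,d\rho(a)$. So, for some $0<d_0\le1$,
$$R_\sigma'\le-\kappa\ \text{ on }[-d_0,d_0],\qquad|R_\sigma(d)-R_\sigma(0)|\le C\min(|d|,1).\tag{5.3}$$

For $0<s\le1$, let $u=\min\{\bar G^{-1}(s),\,d_0/(K_0r)\}$. Let $P_u$ be the law of $\boldsymbol x$ given $|z|>u$, and let $\nu_s$ be its restriction to $r|z|\le d_0$. Then $\nu_s\le G_0/s$. Considering the two possible values of $u$, we find
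$$M:=E_u\min(r|z|,1)\ge\frac{d_0}{K_0}\int_0^1\min\{1,\bar G(a/r)/s\}\,da.$$
By A3, $P_u(r|z|>d_0)\le P_u(d_0/K_0<r|z|\le d_0)$. Hence $\int r|z|\,d\nu_s\ge\kappa M$.

By sphericity, $|\boldsymbol t'\boldsymbol x|$ is stochastically no larger than $\|\boldsymbol t\||z|$ under $P_u$. Splitting at $r|z|=K_0^n$ and using A3 gives
$$\int\min(|\boldsymbol t'\boldsymbol x|,1)\,d\nu_s\le(\tau K_0^n+2^{-n})M.$$

Let $Q^{(s)}$ be the image of $k(\eta)\,d\eta\,\nu_s(d\boldsymbol x)$ under $y=\pm\eta\,\mathrm{sgn}\,z$. For this measure the left side of (5.2) is
$$\pm\int\{R_\sigma(\pm\boldsymbol t'\boldsymbol x\,\mathrm{sgn}\,z)-R_\sigma(\pm r|z|)\}\,d\nu_s.$$
By (5.3) it is at least $\kappa M$, if we first take $n$ large and then $\tau$ small. For $s=0$, let $\nu_0$ be the point mass at $(d_0/r,0,\dots,0)'$, which gives at least $\kappa$.

We have $Q^{(s)}(B)\le\min\{1,H_0(B)/s\}$. By Lemma 2.1(iii), $Q_\sigma=\int Q^{(s)}\Lambda_\pm(ds)$ satisfies the condition of Lemma 2.1(ii). For it the left side of (5.2) is at least $\kappa N_{\omega_\pm}(r)$, as required.

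*Construction for discontinuous $\rho$, with $\beta=\overline\beta$.* Suppose that $\rho$ jumps by $\Delta_0$ at $a>0$. One sign satisfies $\omega_\pm(r)\ge r\beta/2$. Fix $0<z_1<z_2$ with $P(z_1\le|z|\le z_2)>0$. Draw $\boldsymbol x$ conditionally on this event, draw $\eta$ uniformly from $(1/2,1)$, and put
$$y=(\pm\sigma a+\eta r|z|)\,\mathrm{sgn}\,z.$$
Call the resulting law $Q'$.

If $|\boldsymbol t'\boldsymbol x|\le rz_1/2$, the two absolute residuals lie on opposite sides of $\sigma a$, and the signed integrand in (5.2) is at least $\Delta_0$. The complementary event has probability at most $C\bar G(z_1/(2\tau))$. So the signed integral under $Q'$ is at least $\Delta_0/2$ for small $\tau$.

Moreover $Q'\le C_1H_0/r$ for some $C_1\ge1$. Thus $Q_\sigma=\omega_\pm(r)Q'/C_1$ satisfies
$$Q_\sigma(B)\le\omega_\pm(r)\min\{1,H_0(B)/r\}\le\omega_\pm(H_0(B)),$$
and (5.2) holds. □

**Proof of Theorem 4.1** Let $\phi$ be the standard normal density. The hazard rate $-(\log\bar G)'(u)$ lies between $\max(u,3/4)$ and $1+u$. Define $u_j$ by $\bar G(u_j)=e^{-j}$. Then $u_1>3/4$, $u_2<3/2$, and
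$$u_j\asymp\sqrt j,\qquad u_{j+1}-u_j\asymp1/\sqrt j.$$
For $u\ge0$ with $|u-u_j|\le C/\sqrt j$ we have $\bar G(u)\asymp e^{-j}$ and $\phi(u)\asymp\sqrt j\,e^{-j}$. By (2.1),
$$1-e^{-D_j}\le\omega_j(1)\le2(e^{D_j}-1).\tag{5.4}$$
In particular $\beta_j^2\le4D_j$ when $D_j\le1$. Since $\varepsilon\le1/10$, we have $D_1<1$ and $\beta^*\le\sqrt{2e\varepsilon}<1$.

*Proof of* (ii). The objectives below are lower semicontinuous. We show that outside a ball they exceed their value at $\mathbf 0$. Minimizers then exist and lie in that ball, and they are clearly residual admissible. Write $r=\|\boldsymbol\theta\|$.

For the loss $1\{|\cdot|>u_j\}$, the objective at $\mathbf 0$ is at most $v(e^{-j})$. At $\boldsymbol\theta$ it is at least
$$\underline v\big(\bar G(u_j/\sqrt{1+r^2})\big)\ge\underline v(e^{-j})\exp\frac{u_j^2r^2}{2(1+r^2)}.$$
If $D_j\le u_j^2/4$, the bias is therefore at most $2\sqrt{D_j}/u_j$. Otherwise use the loss with $j=1$, whose bias is bounded by an absolute constant because $e^{-1}+0.1<1-0.1$. In both cases we obtain the bound $C\sqrt{D_j/j}$. By (3.2) and (5.4), this proves (ii) unless $D_j$ is below a small absolute constant.

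In that case use the loss $\rho_j(u)=\min\{1,\sqrt j\,(|u|-u_j)_+\}$. Put $r_j=r\sqrt j$, and rotate so that $\boldsymbol\theta'\boldsymbol x=rz$. Let $\Delta=\rho_j(y-rz)-\rho_j(y)$.

Suppose $r_j\le1$. Then $E_{H_0}\Delta\ge\kappa e^{-j}r_j^2$. The event $|\Delta|>a$ requires $|z|>a/r_j$ and $|y|>u_j-r|z|$. Hence, by the hazard bound and the Cauchy–Schwarz inequality,
$$H_0(|\Delta|>a)\le e^{-j}E\big[e^{C|z|};\,|z|>a/r_j\big]\le Ce^{-j}\,\bar G(a/(2r_j)).$$
Lemma 2.1(i) gives $E_H\Delta\ge e^{-j}\{\kappa r_j^2-CN_{\omega_j}(r_j)\}$. By (3.1) this is positive when $r_j>C\beta_j$.

Suppose $r_j>1$. Then $H(|y-rz|>u)\ge\underline v(\bar G(u/\sqrt{1+1/j}))$. Averaging over $u\in[u_j,u_j+1/\sqrt j]$ gives $E_H\Delta\ge e^{-j}\{\kappa-C\omega_j(1)\}$. This is positive by (5.4), which proves (ii).

*Proof of* (i). Write $\beta=\beta^*$. Absolute residuals are unchanged by $(y,\boldsymbol x)\mapsto-(y,\boldsymbol x)$. We may therefore condition $H_0$ on $z>0$ and symmetrize at the end; concavity of $v$ preserves the constraint. Under this conditioning $y$ is still standard normal and independent of $\boldsymbol x$, and $|\boldsymbol t'\boldsymbol x|$ is distributed as $\|\boldsymbol t\|z$.

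Let $\boldsymbol\theta=(r,0,\dots,0)'$ and $\|\boldsymbol t\|\le\tau r$. For a finite signed measure $Q$ put
$$\Gamma(Q)=Q(|y-rz|\le u)-Q(|y-\boldsymbol t'\boldsymbol x|\le u).$$
We construct a measure $\mu$ such that $\mu/|\mu|\in\mathcal P_v$ and $\Gamma(\mu)>0$ for all these $\boldsymbol t$ and all $u>0$.

The parameters are chosen in the following order. First, $\tau\le1/2$ is a small absolute constant and $K$ is a large one. Next, $\lambda$ is small in terms of $K$. Finally, $r/\beta$ is small in terms of all three. The constants $C$ and $\kappa$ do not depend on these choices.

Put $J=\lceil K/\beta^2\rceil$ and $U=2u_{J+2}+2$, so that $U\le C\sqrt K/\beta$. Fix an absolute $d_0\le1/4$ with
$$d_0/\sqrt j\le\min(u_j-u_{j-1},\,u_{j+2}-u_{j+1})\qquad(j\ge2).$$
We may assume $r\le\tau$, $r\le\beta$, $rU\le1$ and $r\sqrt J\le d_0$.

*Step 1. Sharing the available mass among residual levels.* Write $s=e^{-\ell}$, and regard $\Lambda_\pm$ and $\Lambda=\Lambda_++\Lambda_-$ as measures in $\ell\in[0,\infty]$. For $1\le j\le J$ define a mass and a leverage by
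$$m_j(\ell)=\min(1,e^{\ell-j}),\qquad L_j(\ell)=\min\Big\{\sqrt{1+(\ell-j)_+},\ \frac{d_0}{r\sqrt j}\Big\}\ge1.$$
Let $S_j=\int m_jL_j\,d\Lambda$. By Lemma 2.1(iii) and $\bar G(u)\le e^{-u^2/2}$,
$$e^{-j}\int_0^{1/(r\sqrt j)}\omega_j(\bar G(u))\,du=\int\!\!\int_0^{1/(r\sqrt j)}\min\{1,e^{\ell-j}\bar G(u)\}\,du\,d\Lambda\le CS_j.$$
If $D_j\le1$, the left side is at least $e^{-j}\beta_j$, because $r\sqrt j\le\beta_j$. If $D_j>1$, it is at least $\kappa e^{-j}$ by (5.4). Since $\beta\sqrt j\le\min(\beta_j,\sqrt{2K})$, the numbers
$$\alpha_j=\lambda\beta\sqrt j\,e^{-j}$$
satisfy $\alpha_j/S_j\le C\lambda\sqrt K$.

Let $\ell_j$ be a median of the measure $m_jL_j\,d\Lambda$. Let $\chi_j(\ell)$ be the multiple of $1\{\ell\le\ell_j\}$ for which
$$\int\chi_jm_jL_j\,d\Lambda=\alpha_j.\tag{5.5}$$
Then $\chi_j\le2\alpha_j/S_j$. We claim that
$$\sum_{j\le J}\chi_j(\ell)\,m_j(\ell)\le C\lambda\sqrt K\quad\text{for every }\ell.\tag{5.6}$$
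The terms with $j>\ell$ are bounded by a geometric series. The other nonzero terms have $j\le\ell\le\ell_j$; let $i$ be the least such index. For each such $j$, on $[\ell_i,\infty]$ we have $m_j=m_i=1$ and $L_j\ge L_i/\sqrt{1+j-i}$. Hence $S_j\ge S_i/(2\sqrt{1+j-i})$, and
$$\alpha_j/S_j\le2(1+j-i)\,e^{-(j-i)}\,\alpha_i/S_i.$$
Summing proves (5.6).

Define
$$k_1(y)=(2+y)\,1_{[-2,3]}(y),\qquad k_j(y)=\sqrt j\,1_{[u_{j-1},u_{j+2}]}(y)\quad(j\ge2).$$
Let $Q^\pm_{j,\ell}$ be the product of $m_jk_j(\pm y)\,dy$, the uniform law on $[L_j/2,L_j]$ for $z$, and the standard normal law for the other coordinates. Its mass is at most $Cm_j$. Its density with respect to $H_0$ is at most $Cm_je^je^{L_j^2/2}\le Ce^\ell$.

The measures to be added and deleted are
$$A=\sum_{j\le J}\int\chi_jQ^+_{j,\ell}\,d\Lambda_+,\qquad W=\sum_{j\le J}\int\chi_jQ^-_{j,\ell}\,d\Lambda_-.$$
Both are supported in $|y|\le u_{J+2}$. The supports of the $k_j$ have bounded overlap. So (5.6) and Lemma 2.1(iii) give
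$$A(B)\le C\lambda\sqrt K\,\omega_+(H_0(B)),\qquad W(B)\le C\lambda\sqrt K\,\omega_-(H_0(B)).\tag{5.7}$$

*Step 2. The effect of $A-W$.* Put $R_j(d)=\int_{-u}^uk_j(y+d)\,dy$, so that $R_j'(d)=k_j(d+u)-k_j(d-u)$ almost everywhere. Then
$$\pm\Gamma(Q^\pm_{j,\ell})=\pm m_jE\{R_j(\pm rz)-R_j(0)\}\mp m_jE\{R_j(\pm\boldsymbol t'\boldsymbol x)-R_j(0)\}.$$
Accordingly write $\Gamma(A-W)=\Gamma_1+\Gamma_2$.

For $|d|\le d_0/\sqrt j$ we always have $R_j'(d)\ge0$. In this range $R_1'=2u$ if $u\le u_2$, and $R_j'=\sqrt j$ if $j\ge2$ and $u_j\le u\le u_{j+1}$. By (5.5),
$$\Gamma_1\ge0\ \text{ for all }u,\qquad\Gamma_1\ge\kappa\lambda\beta\,ru\phi(u)\ \text{ for }u\le u_J.\tag{5.8}$$

Under $Q^\pm_{j,\ell}$ we have $|\boldsymbol t'\boldsymbol x|\le\tau r(L_j+|\zeta|)$ for a standard normal $\zeta$. This is at most $\tau rL_j(1+|\zeta|)$, and also at most $d_0/\sqrt j+r|\zeta|$. Therefore
$$|\Gamma_2|\le\tau r\,E\Big[(1+|\zeta|)\sum_{j\le J}\alpha_j\sup_{|d|\le d_0/\sqrt j+r|\zeta|}|R_j'(d)|\Big].$$
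The $j$th term of the sum is at most $C\lambda\beta je^{-j}$. It vanishes unless $u-r|\zeta|\le u_j+C/\sqrt j$. The sum is thus at most
$$C\lambda\beta(1+u)\,\phi((u-r|\zeta|)_+)\le C\lambda\beta(1+u)\,\phi(u)\,e^{ru|\zeta|}.$$

For $u\le1/4$ we need the factor $u$ in place of $1+u$. On the event $r|\zeta|\le1/4$, only $j=1$ contributes, with $R_1'=2u$. On its complement use $0\le R_j\le Cu\sqrt j$ and $\int\chi_jm_j\,d\Lambda\le\alpha_j$. That event contributes at most $C\lambda\beta u\,\bar G(1/(4r))\le C\lambda\beta ur^2$.

For $u\ge U$, the difference defining $\Gamma_2$ vanishes unless $r|\zeta|>u/2$. Altogether,
$$|\Gamma_2|\le C\tau\lambda\beta\,ru\phi(u)\quad(u\le U),\qquad|\Gamma_2|\le C\bar G(u/(2r))\quad(u\ge U).\tag{5.9}$$

*Step 3. The far tails and membership in $\mathcal P_v$.* The variable $V=\bar G(|y|)$ is uniform under $H_0$. Define
$$h(y)=\begin{cases}\max\{1,\ \tfrac18\sqrt{\omega_+(V)/V}\}&\text{if }y\ge0,\\[2pt] \max\{V^{\beta^2},\ \min(1,\ \underline v(8V)/(2V))\}&\text{if }y<0,\ V\le1/16,\\[2pt] 1&\text{otherwise,}\end{cases}$$
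and put $\mu=hH_0+A-W$. On the support of $W$ we have $h\ge e^{-K-3}$. By (5.7) and $\omega_-(q)\le q$, a small $\lambda$ ensures, with $q=H_0(B)$,
$$A(B)\le\omega_+(q)/32,\qquad W(B)\le\omega_-(q)/32,\qquad W\le hH_0/8.$$
In particular $\mu\ge0$. Since $\omega_+(V)/V$ is nonincreasing,
$$\int_B(h-1)_+\,dH_0\le\int_0^{\omega_+(q)/64}\tfrac18\sqrt{\omega_+(q)/V}\,dV=\omega_+(q)/32.$$

Let $V_0$ be the supremum of the $V\le1/16$ with $\underline v(8V)<2V$, or $0$ if there are none. Then
$$H_0(h<1)\le V_0/2\le\omega_-(8V_0)/12.$$
Consequently $1-\varepsilon/8\le|\mu|\le1+\varepsilon/16$.

Let $H=\mu/|\mu|$ and $0<q\le1/2$. From $\varepsilon q\le\omega_+(q)$ and (2.1),
$$H(B)\le q+\omega_+(q)/2\le v(q).$$
If $q\ge8V_0$, then $\mu(B)\ge q-\omega_-(q)/8$, and in the same way $H(B)\ge q-\omega_-(q)/2\ge\underline v(q)$. If $q<8V_0$, then $\underline v(q)\le q/4$, and $h\ge4\underline v(q)/q$ outside a set of $H_0$-measure $q/16$. So $\mu(B)\ge3\underline v(q)$, and again $H(B)\ge\underline v(q)$.

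The distribution $H$ is absolutely continuous, and complements cover the sets with $q>1/2$. Hence $H\in\mathcal P_v$.

*Step 4. The comparison for $u\le u_J$.* Let $\Gamma_y$ denote $\Gamma$ of the conditional law of $H_0$ given $y$. For $y<0$, the residual $|y|+rz$ is stochastically larger than $|y|+|\boldsymbol t'\boldsymbol x|$, so $\Gamma_y\le0$. For $y>0$, since $\tau\le1/2$,
$$\Gamma_y\ge\bar G\big((y-u)_+/r\big)-\bar G\big(2(y-u)_+/r\big)-\bar G(u/r).\tag{5.10}$$
As $h\le1$ for $y<0$ and $h\ge1$ for $y>0$, it follows that for $u\ge1/4$
$$\Gamma((h-1)H_0)\ge-\bar G(u/r)\ge-Cr^2u\phi(u).$$
The last bound also holds for $u\le1/4$. Indeed, $(h-1)_+\phi$ is bounded and supported in $y>2$, so the loss is at most $Cu\,P(|\boldsymbol t'\boldsymbol x|>1)\le Cur^2$.

Since $ru\le1$, we also have
$$\Gamma(H_0)\ge\bar G(u)-\bar G(u/\sqrt{1+r^2})\ge-Cr^2u\phi(u).$$
Together with (5.8) and (5.9), these bounds yield
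$$\Gamma(\mu)\ge(\kappa\lambda\beta-C\tau\lambda\beta-Cr)\,ru\phi(u)>0.$$

*Step 5. The comparison for $u\ge u_J$.* Here $\beta^2u^2\ge\kappa K$. Put $i=\lceil u^2/16\rceil$. For large $K$ we have $8\bar G(u/2)\le e^{-i}$ and $\beta_i^2\ge\beta^2i>4$. The second inequality excludes $D_i\le1$, so $D_i\ge\beta^2i$.

Let $h_1=\inf_{y\ge u}h(y)$ and $h_2=\sup_{y\le-u/2}h(y)$. By the monotonicity of $v(q)/q$ and $\underline v(q)/q$,
$$h_1\ge\max\big\{1,\ \tfrac1{12}\sqrt{e^iv(e^{-i})}\big\},\qquad h_2\le\max\{e^{-\beta^2i},\ 4e^i\underline v(e^{-i})\}.$$
Thus
$$h_2/h_1\le48\exp(-\beta^2u^2/32).\tag{5.11}$$

Apply (5.10), retaining the nonnegative difference only for $u+r/2\le y\le u+r$. The part $y>0$ then contributes to $\Gamma(hH_0)$ at least
$$\kappa h_1r\phi(u)e^{-ru}-C\bar G(u/r).$$
For $y<0$, a loss requires $|y-\boldsymbol t'\boldsymbol x|\le u<|y|+rz$. Given $y$, this has probability at most $\bar G(\big||y|-u\big|/r)$. The part $y<0$ therefore loses at most
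$$\bar G(u/(2r))+h_2\int\phi(u+d)\,e^{-d^2/(2r^2)}\,dd\le\bar G(u/(2r))+Ch_2r\phi(u)e^{r^2u^2/2}.$$
Since $\Gamma_1\ge0$, we obtain
$$\Gamma(\mu)\ge\kappa h_1r\phi(u)e^{-ru}-Ch_2r\phi(u)e^{r^2u^2/2}-C\bar G(u/(2r))-|\Gamma_2|.$$

Each subtracted term is at most a quarter of the first term. For the term with $h_2$, this follows from (5.11) when $K$ is large and $r/\beta$ is small. For the next, use $\bar G(u/(2r))\le e^{-u^2/(8r^2)}$ and $h_1\ge1$. The same estimate covers $\Gamma_2$ when $u\ge U$. When $u\le U$, we have $ru\le1$ and $|\Gamma_2|\le C\lambda\sqrt K\,r\phi(u)$ by (5.9), so a small $\lambda$ suffices.

Hence (4.1) holds for all $\|\boldsymbol t\|\le\tau r$, and $\tau r$ is an absolute multiple of $\beta^*$. □

**Proof of Corollary 4.1** (i) Since $\omega_1\le e\,\omega$, we have $\beta^*\le e\underline\beta$. Put $r_j=\underline\beta\sqrt j$, so that $r_j^2\le2\varepsilon j\le2D_j/\kappa_0$. By Theorems 3.1 and 4.1, it suffices to show $\beta_j\ge\kappa r_j$. This is immediate if $D_j>1$.

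Let $D_j\le1$, and put $M=\int_0^{1/r_j}\omega_j(\bar G(u))\,du$. Then $r_j\le C$, so (5.4) gives $M\ge\kappa\omega_j(1)\ge\kappa\varepsilon j$. For $u\ge2\sqrt j$ we have $\bar G(u)\le e^{-j}\bar G(u/2)$. Hence
$$\underline\beta\le4\varepsilon\sqrt j+e^{-j}\int_0^{1/\underline\beta}\omega_j(\bar G(u/2))\,du\le4\varepsilon\sqrt j+2\sqrt j\,e^{-j}M.$$
Multiplying by $\sqrt j$ gives $r_j\le CM$. By (3.1), $\beta_j\ge\min(r_j,M)\ge\kappa r_j$.

For a $(c,\gamma)$-neighborhood and $q\le1/2$, either $\underline v(q)=0$ or $v(q)-\underline v(q)=\gamma+\delta\ge\varepsilon$. Thus $D_j\ge\log(1+\varepsilon e^j)\ge\varepsilon j$, the last step by concavity in $\varepsilon$.

(ii) If $D_j\le1$ for all $j$, then $\beta_j\le2$, and both $\beta^*$ and $\inf_jD_j/j$ vanish. Otherwise $\beta_j^2=D_j$ for all large $j$, and the finitely many remaining terms are positive. □

**Verification of Table 1** For $(c,\gamma)$-neighborhoods, $\omega(q)\asymp\gamma+\min(q,\delta)$ and
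$$\int_0^\infty\min(\bar G(u),\delta)\,du\asymp\delta\sqrt{\log(1/\delta)}.$$
In the second row, $\omega(\bar G(u))\asymp\varepsilon(1+u)^{-2a}$. In the other rows $\int_0^\infty\omega(\bar G(u))\,du\asymp\varepsilon$. The two columns for S-estimates now follow from the equations for $\underline\beta$ and $\overline\beta$.

In the first three rows, $e^{D_j}-1\ge\kappa\varepsilon e^{\kappa j}$, so Corollary 4.1(i) applies. In the last row $D_j$ is bounded, so Corollary 4.1(ii) applies.

In the fourth row, $\beta_j\asymp\varepsilon j^a$ whenever $D_j\le1$, which includes all $j\le\kappa\varepsilon^{-1/a}$. Also $D_j=\infty$ for $j\ge C\varepsilon^{-1/a}$, and $\beta_j\ge\kappa$ between these two ranges. Since $a<1/2$, we get $\beta^*\asymp\varepsilon^{1/(2a)}$. □
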